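\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newcommand{\tf}{t_\mathrm{f}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Vcal}{\mathcal{V}}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[A Primal Proof for the Mixed-Integer Value Function]{A Primal Proof of the Lipschitz Continuity of the Value Function in Mixed-Integer Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Mixed-integer optimal control; optimal value function; Lipschitz continuity; Slater condition; exact penalty}

\begin{abstract}
We give a short proof of a theorem of Gugat and Hante on linear-convex control problems in Banach spaces with continuous and discrete controls: under a uniform Slater condition, the optimal value is a locally Lipschitz function of a parameter in the costs and the constraints. A single convex combination with a Slater point replaces the duality theory of the original proof. We also recover the original Lipschitz constant, with one term removed. The same argument covers simultaneous perturbations of the initial state. An example shows that a bound on the costs of the Slater points is needed in that case too.
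\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the sensitivity of optimal control problems in which an evolution equation is steered by two controls, one with values in a vector space and one with values in a finite set. Such mixed-integer problems arise for switched systems and for the scheduling of actuators, see, e.\,g., \cite{HanteSager,Hante}. Their data are rarely known exactly, so one asks how fast the optimal value can change with the data.

For continuous optimization this question has an extensive theory \cite{BonnansShapiro}. For instance, a Lipschitz cost minimized over a Lipschitz family of feasible sets has a Lipschitz optimal value \cite[Theorem~4.10]{LMNW}. With discrete decisions, an arbitrarily small perturbation of a constraint may exclude a decision altogether.

\begin{example}
For $\lambda\in\RR$, minimize $y(1)$ subject to
\[
 \dot y=-vy,\qquad y(0)=1,\qquad v(t)\in\{0,1\},\qquad \lambda\int_0^1 v(t)\,dt\le 0 .
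\]
The optimal value is $e^{-1}$ for $\lambda\le0$ and jumps to $1$ for $\lambda>0$.
\end{example}

The main result of Gugat and Hante \cite[Theorem~3]{GH} rules this out. For linear dynamics and convex costs and constraints, a Slater condition that is uniform in the discrete control makes the optimal value locally Lipschitz continuous. No Lipschitz continuity of the cost in the controls is assumed. Their proof builds on parametric disjunctive programming \cite{Gugat}. It invokes convex strong duality for each discrete control, forms a dual problem over families of measures, proves strong duality for that problem, bounds its almost optimal solutions, and then compares Lagrangians at almost optimal primal and dual points. The later account \cite{Hante} refers to the same approach, and we know of no other proof.

We show that two observations suffice. First, a control that violates the constraints by $p$ becomes admissible when it is mixed with a Slater point, and by convexity its cost therefore undercuts the optimal value by at most a fixed multiple of $p$. Second, changing the parameter by $d$ causes a violation and a change of cost of order $d$. These are Lemma~\ref{lem:penalty} and the proof of Theorem~\ref{thm:main}. They involve no dual problem and no multipliers.

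The first observation is classical in convex programming. It expresses the exactness of a penalty function in the sense of Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. Moving along the segment to a Slater point is the device used by Zangwill, and by Robinson for his error bound \cite{Robinson}; see also \cite{Mangasarian} and the survey \cite{Burke}. Our contribution is to note that this inequality holds for all discrete controls at once and yields the theorem directly.

The Lipschitz constant stated in \cite{GH} is itself defined through multipliers. To compare it with ours we have to exhibit some, and Corollary~\ref{cor:constant} does so by one separation argument. Nothing else depends on that corollary. Finally, we treat joint perturbations that include the initial state, and we show by an example how the hypotheses of \cite[Theorem~4]{GH} have to be read.

\section{Setting and Preliminaries}
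We work in the setting of \cite{GH} and keep its numbering of the assumptions. Let $Y$ and $\Lambda$ be Banach spaces, $U$ a complete metric vector space, $\Vcal$ a finite set and $I=[t_0,\tf]$. Let $U_I$ be a Banach space of measurable functions $u\colon I\to U$, and let $V_I$ be the set of measurable functions $v\colon I\to\Vcal$. All norms are written $|\cdot|$, and $C(I;Y)$ carries the maximum norm. We fix a nominal parameter $\bar\lambda\in\Lambda$ and a bounded neighborhood $B$ of $\bar\lambda$, and put $D=\diam B$.

Let $A$ generate a strongly continuous semigroup $T$ on $Y$, and choose $\gamma\ge1$ and $w_0\ge0$ with $\|T(t)\|\le\gamma e^{w_0t}$ for $t\geq 0$. Given $f\colon I\times Y\times U\times\Vcal\to Y$, the state $y=y(\eta,u,v)\in C(I;Y)$ is the mild solution of $\dot y=Ay+f(t,y,u,v)$, $y(t_0)=\eta$, that is,
\begin{equation}\label{eq:mild}
 y(t)=T(t-t_0)\eta+\int_{t_0}^tT(t-s)f(s,y(s),u(s),v(s))\,ds,\qquad t\in I .
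\end{equation}
The parameter acts on an initial state $y_0(\lambda)\in Y$, on a cost function $\varphi(\lambda,y,u,v)$, and on constraint functions $g_j^v\colon\Lambda\times U_I\times I\to\RR$, where $j=1,\dots,M$ and $v\in V_I$. We define the admissible set, the reduced cost and the optimal value by
\begin{align*}
 W(\lambda)&=\{(u,v)\in U_I\times V_I: g_j^v(\lambda,u,t)\le0\text{ for all }j\text{ and all }t\in I\},\\
 J(\lambda,u,v)&=\varphi\bigl(\lambda,y(y_0(\lambda),u,v),u,v\bigr),\\
 \nu(\lambda)&=\inf\{J(\lambda,u,v):(u,v)\in W(\lambda)\},
\end{align*}
and we write $W=\bigcup_{\lambda\in B}W(\lambda)$.

\begin{assumption}\label{ass:system}
For each element of $\Vcal$, the map $f$ is continuous in its other arguments. There is $k\in L^1(I)$ such that
\[
 |f(t,y_1,u(t),v(t))-f(t,y_2,u(t),v(t))|\le k(t)|y_1-y_2|,\quad |f(t,0,u(t),v(t))|\le k(t)
\]
for all $(u,v)\in W$, all $y_1,y_2\in Y$ and almost all $t\in I$.
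\end{assumption}

As in \cite{GH}, equation \eqref{eq:mild} is understood to be uniquely solvable for every initial state and every pair of controls. For pairs in $W$ this follows from Assumption~\ref{ass:system} by Picard iteration. Other pairs matter only for the constant in Corollary~\ref{cor:constant}. We need the usual a priori estimates.

\begin{lemma}\label{lem:state}
Let Assumption~\ref{ass:system} hold and put $C=\gamma\exp\bigl(w_0(\tf-t_0)+\gamma\int_Ik\bigr)$. Then, for $(u,v)\in W$ and $\eta,\eta'\in Y$,
\[
 |y(\eta,u,v)|\le C(1+|\eta|),\qquad |y(\eta,u,v)-y(\eta',u,v)|\le C|\eta-\eta'| .
\]
\end{lemma}
\begin{proof}
Denote the two states by $y$ and $y'$. By \eqref{eq:mild}, the inequality
\[
 z(t)\le\gamma c+\gamma\int_{t_0}^tk(s)z(s)\,ds
\]
holds for $z(t)=1+e^{-w_0(t-t_0)}|y(t)|$ with $c=1+|\eta|$, and for $z(t)=e^{-w_0(t-t_0)}|y(t)-y'(t)|$ with $c=|\eta-\eta'|$. Gronwall's inequality gives both claims.
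\end{proof}

\begin{assumption}\label{ass:cost}
The cost $\varphi$ is a continuous real-valued function on $\Lambda\times C(I;Y)\times U_I\times V_I$, and $W(\lambda)\neq\emptyset$ for every $\lambda$.
\end{assumption}

\section{Perturbation of the constraints and the costs}\label{sec:constraints}
In this section we prove the main theorem. It concerns the following class of problems.

\begin{assumption}\label{ass:convex}
With respect to $(y,u)$, the map $f$ is linear and $\varphi$ is convex. Each $g_j^v$ is convex in $u$ and continuous in $(u,t)$. There are continuous functions $L_\varphi\colon[0,\infty)^2\to[0,\infty)$ and $L_g\colon[0,\infty)\to[0,\infty)$ such that, for all arguments,
\begin{align}
 |\varphi(\lambda_1,y,u,v)-\varphi(\lambda_2,y,u,v)|&\le L_\varphi(|y|,|u|)\,|\lambda_1-\lambda_2|,\label{eq:Lphi}\\
 |g_j^v(\lambda_1,u,t)-g_j^v(\lambda_2,u,t)|&\le L_g(|u|)\,|\lambda_1-\lambda_2|.\label{eq:Lg}
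\end{align}
\end{assumption}

Since $f$ is linear and \eqref{eq:mild} is uniquely solvable, the state is affine in $u$. Hence $J(\lambda,\cdot,v)$ is convex.

\begin{assumption}[CQ]\label{ass:CQ}
There are controls $\bar u_v\in U_I$, $v\in V_I$, and real numbers $\omega>0$, $\alpha$, $\beta$ with the following properties.
\begin{enumerate}
\item[(a)] $g_j^v(\lambda,\bar u_v,t)\le-\omega$ for all $\lambda\in B$ and all $v$, $j$, $t$.
\item[(b)] $\nu(\lambda)\ge\alpha$ and $J(\lambda,\bar u_v,v)\le\beta$ for all $\lambda\in B$ and all $v$.
\item[(c)] The norm $|u|$ is bounded on $S=\bigcup_{\lambda\in B}S(\lambda)$, where
\[
 S(\lambda)=\{(u,v)\in W(\lambda):J(\lambda,u,v)\le J(\lambda,\bar u_v,v)\}.
\]
\end{enumerate}
\end{assumption}

Parts (a) and (b) are conditions (17)--(19) of \cite{GH}. Condition (20) there requires boundedness of a set $\bar S(y_0)\supset S$, which is defined like $S$ but with an additional slack $|\lambda-\lambda'|^2$, $\lambda'\in B$, in the cost inequality. So it implies (c).

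An admissible pair $(u,v)$ outside $S(\lambda)$ costs more than $(\bar u_v,v)\in S(\lambda)$. Therefore
\begin{equation}\label{eq:infS}
 \nu(\lambda)=\inf\{J(\lambda,u,v):(u,v)\in S(\lambda)\},\qquad\lambda\in B .
\end{equation}
We measure the violation of the constraints by
\[
 p(\lambda,u,v)=\max\bigl(\{0\}\cup\{g_j^v(\lambda,u,t):1\le j\le M,\ t\in I\}\bigr),
\]
and we call a number $\kappa\ge0$ \emph{exact at} $\lambda$ if
\begin{equation}\label{eq:exact}
 \nu(\lambda)\le J(\lambda,u,v)+\kappa\,p(\lambda,u,v)\qquad\text{for all }(u,v)\in W .
\end{equation}

\begin{lemma}\label{lem:penalty}
Let Assumptions~\ref{ass:system}--\ref{ass:convex} and \textup{(CQ)(a)} hold. If the inequalities in \textup{(CQ)(b)} hold at a point $\lambda\in B$, then $(\beta-\alpha)/\omega$ is exact at $\lambda$.
\end{lemma}
\begin{proof}
Note that $\alpha\le\nu(\lambda)\le\beta$. Given $(u,v)\in W$, put $p=p(\lambda,u,v)$ and
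\[
 \hat u=\frac{\omega u+p\,\bar u_v}{\omega+p}.
\]
By convexity, $g_j^v(\lambda,\hat u,t)\le(\omega p-p\omega)/(\omega+p)=0$, so $(\hat u,v)\in W(\lambda)$. By convexity again,
\[
 (\omega+p)\,\nu(\lambda)\le(\omega+p)\,J(\lambda,\hat u,v)\le\omega J(\lambda,u,v)+p\beta .
\]
Subtract $p\,\nu(\lambda)\ge p\alpha$ and divide by $\omega$.
\end{proof}

This is all we need for the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:system}--\ref{ass:CQ} hold, with $y_0$ independent of $\lambda$. Let $\kappa=(\beta-\alpha)/\omega$, or let $\kappa$ be any other number that is exact at every point of $B$. Then
\[
 L(\kappa)=\sup_{(u,v)\in S}\bigl[L_\varphi(|y(y_0,u,v)|,|u|)+\kappa L_g(|u|)\bigr]
\]
is finite, and
\[
 |\nu(\lambda_1)-\nu(\lambda_2)|\le L(\kappa)\,|\lambda_1-\lambda_2|\qquad\text{for all }\lambda_1,\lambda_2\in B .
\]
\end{theorem}
\begin{proof}
On $S$, the controls are bounded by (CQ)(c) and the states by Lemma~\ref{lem:state}. As $L_\varphi$ and $L_g$ are continuous, $L(\kappa)$ is finite.

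Let $(u,v)\in S(\lambda_2)$. This pair is admissible for $\lambda_2$, so \eqref{eq:Lg} gives $p(\lambda_1,u,v)\le L_g(|u|)|\lambda_1-\lambda_2|$. The number $\kappa$ is exact at $\lambda_1$, by Lemma~\ref{lem:penalty} or by hypothesis. With \eqref{eq:Lphi} we obtain
\begin{equation}\label{eq:chain}
 \nu(\lambda_1)\le J(\lambda_1,u,v)+\kappa\,p(\lambda_1,u,v)\le J(\lambda_2,u,v)+L(\kappa)|\lambda_1-\lambda_2| .
\end{equation}
Take the infimum over $S(\lambda_2)$, using \eqref{eq:infS}, and then exchange $\lambda_1$ and $\lambda_2$.
\end{proof}

Lipschitz continuity is now proved, with a constant given by the data. It remains to check that the constant named in \cite[Theorem~3]{GH} is valid as well. We recall its definition. For an $M$-tuple $\mu$ of finite nonnegative Borel measures on $I$, let
\[
 h_v(\lambda,\mu)=\inf_{u\in U_I}\Bigl[J(\lambda,u,v)+\sum_{j=1}^M\int_Ig_j^v(\lambda,u,t)\,d\mu_j(t)\Bigr].
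\]
Let $\Omega$ consist of all members of all families $(\mu^v)_{v\in V_I}$ of such tuples for which there are $\lambda,\lambda'\in B$ with
\begin{equation}\label{eq:Omega}
 \inf_{v\in V_I}h_v(\lambda,\mu^v)\ge\nu(\lambda)-|\lambda-\lambda'|^2 .
\end{equation}
With $R=\sup_{\mu\in\Omega}\max_j\mu_j(I)$, and $R=0$ if $M=0$, the constant in \cite[(40)]{GH} is
\[
 \tilde C=\sup_{(u,v)\in\bar S(y_0)}\bigl[L_\varphi(|y(y_0,u,v)|,|u|)+MR\,L_g(|u|)\bigr]+2D .
\]
Here we read the mass of a tuple as the largest mass of a component; reading it as the sum only enlarges $\tilde C$. Inserting $u=\bar u_v$ gives $h_v(\lambda,\mu)\le\beta-\omega\sum_j\mu_j(I)$. So the infimum in \eqref{eq:Omega} is finite, as \cite{GH} requires, and $R\le(\beta-\alpha+D^2)/\omega$.

\begin{corollary}\label{cor:constant}
Under the hypotheses of Theorem~\ref{thm:main}, the number $MR$ is exact at every point of $B$. Hence $\nu$ is Lipschitz continuous on $B$ with constant $L(MR)\le\tilde C-2D$.
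\end{corollary}
\begin{proof}
For $M=0$ every pair is admissible and exactness is trivial. Otherwise we use the textbook construction of a multiplier, cf.\ \cite[Section~8.3]{Luenberger}. Fix $\lambda\in B$ and $v\in V_I$. Let $E$ be the set of all $(r,z)\in\RR\times C(I)^M$ for which some $u\in U_I$ satisfies
\[
 J(\lambda,u,v)-\nu(\lambda)<r,\qquad g_j^v(\lambda,u,t)<z_j(t)\quad\text{for all }j,t .
\]
This set is convex and open. It contains $(\beta-\alpha+1,0)$ by (CQ), and it does not contain $(0,0)$ by the definition of $\nu$. The Hahn--Banach and Riesz theorems give a functional $(r,z)\mapsto cr+\sum_j\int_Iz_j\,d\mu_j^v$ that is strictly positive on $E$. Evaluating it at $(\beta-\alpha+1,0)$ shows $c>0$, so we may take $c=1$. The measures are nonnegative, because $E$ is stable under adding nonnegative functions to $z$. For any $u\in U_I$, insert $r=J(\lambda,u,v)-\nu(\lambda)+\varepsilon$ and $z_j=g_j^v(\lambda,u,\cdot)+\varepsilon$, and let $\varepsilon\downarrow0$. This yields
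\begin{equation}\label{eq:multiplier}
 \nu(\lambda)\le J(\lambda,u,v)+\sum_{j=1}^M\int_Ig_j^v(\lambda,u,t)\,d\mu_j^v(t).
\end{equation}
Thus $(\mu^v)_{v\in V_I}$ satisfies \eqref{eq:Omega} with $\lambda'=\lambda$. So each $\mu^v$ lies in $\Omega$, and the sum in \eqref{eq:multiplier} is at most $MR\,p(\lambda,u,v)$. This proves exactness. The last claim follows from Theorem~\ref{thm:main} and $S\subset\bar S(y_0)$.
\end{proof}

\section{Joint perturbations}\label{sec:joint}
We now let the initial state depend on $\lambda$ as well. Lemma~\ref{lem:penalty} and \eqref{eq:infS} concern one parameter at a time, so they apply without change. As in \cite[Theorem~4]{GH}, we suppose that there are constants $L_0$ and $L_1$ with
\begin{align}
 |y_0(\lambda_1)-y_0(\lambda_2)|&\le L_0|\lambda_1-\lambda_2|,\label{eq:L0}\\
 |\varphi(\lambda_1,y_1,u,v)-\varphi(\lambda_2,y_2,u,v)|&\le L_1\bigl(|y_1-y_2|+|\lambda_1-\lambda_2|\bigr)\label{eq:L1}
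\end{align}
whenever $\lambda_1,\lambda_2\in B$, $(u,v)\in W$ and $|y_1|,|y_2|\le C(1+\sup_{\lambda\in B}|y_0(\lambda)|)$. The bounds in (CQ)(b) are then needed only at the nominal parameter.

\begin{theorem}\label{thm:joint}
Let Assumptions~\ref{ass:system}--\ref{ass:convex}, conditions \eqref{eq:L0} and \eqref{eq:L1}, and parts \textup{(a)} and \textup{(c)} of \textup{(CQ)} hold. Suppose that
\begin{equation}\label{eq:nominal}
 \nu(\bar\lambda)>-\infty\qquad\text{and}\qquad\beta_0:=\sup_{v\in V_I}J(\bar\lambda,\bar u_v,v)<\infty .
\end{equation}
Then $\nu$ is finite and Lipschitz continuous on $B$.
\end{theorem}
\begin{proof}
Put $a=L_1(CL_0+1)$ and $b=\sup_{(u,v)\in S}L_g(|u|)<\infty$. By Lemma~\ref{lem:state}, \eqref{eq:L0} and \eqref{eq:L1}, the function $J(\cdot,u,v)$ has Lipschitz constant $a$ on $B$ for each $(u,v)\in W$. If $\kappa$ is exact at $\lambda_1\in B$, then \eqref{eq:chain} therefore holds with $a+\kappa b$ in place of $L(\kappa)$, and \eqref{eq:infS} gives
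\begin{equation}\label{eq:onesided}
 \nu(\lambda_1)\le\nu(\lambda_2)+(a+\kappa b)|\lambda_1-\lambda_2|\qquad\text{for all }\lambda_2\in B .
\end{equation}
By Lemma~\ref{lem:penalty}, $\kappa_0=(\beta_0-\nu(\bar\lambda))/\omega$ is exact at $\bar\lambda$. Taking $\lambda_1=\bar\lambda$ in \eqref{eq:onesided}, we see that (CQ)(b) holds on all of $B$ with
\[
 \alpha=\nu(\bar\lambda)-(a+\kappa_0b)D,\qquad\beta=\beta_0+aD .
\]
So $\kappa=(\beta-\alpha)/\omega$ is exact at every $\lambda_1\in B$, and \eqref{eq:onesided} proves the claim.
\end{proof}

\begin{remark}\label{rem:reading}
Theorem~4 of \cite{GH} assumes (CQ), but spells out only part (a) and the boundedness of $\bigcup_{\lambda\in B}\bar S(y_0(\lambda))$, a set that contains $S$. If its hypothesis is read as including part (b), even just at $\bar\lambda$, then it follows from Theorem~\ref{thm:joint}. The proof in \cite{GH} sets out to derive (b) from the other hypotheses. The next section shows that this is not possible, and that the statement without (b) is false. The main result \cite[Theorem~3]{GH} assumes (b) and is not affected.
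\end{remark}

\section{Example}
We show that neither condition in \eqref{eq:nominal} can be omitted. The reason is that $V_I$ is infinite, although $\Vcal$ is finite.

\begin{example}
Let $I=[0,1]$, $Y=U=\Lambda=\RR$, $U_I=L^\infty(0,1)$ and $\Vcal=\{0,1\}$. Take $A=0$, $f=0$, $y_0=0$, $\bar\lambda=0$ and $B=(-\frac12,\frac12)$. The function
\[
 m(v)=\max_{t\in I}\Bigl|\int_0^t(2v(s)-1)\,ds\Bigr|
\]
is positive on $V_I$ and continuous, even for the $L^1$-norm. It equals $1/n$ if $v$ alternates between $1$ and $0$ on consecutive intervals of length $1/n$. With $M=1$ and $|\cdot|$ the norm of $L^\infty(0,1)$, let
\[
 \varphi(\lambda,y,u,v)=m(v)+\frac{|u|}{m(v)},\qquad g_1^v(\lambda,u,t)=|u-1-\lambda|-1 .
\]
The constraint says that $\lambda\le u\le2+\lambda$ almost everywhere.

Assumptions~\ref{ass:system}--\ref{ass:convex}, \eqref{eq:L0} and \eqref{eq:L1} hold with $L_g=1$ and $k=L_\varphi=L_0=L_1=0$. Condition (CQ)(a) holds with $\bar u_v=1$ and $\omega=\frac12$. Since $|u|\le\frac52$ on $W$, both $S$ and $\bar S(y_0)$ are bounded. Moreover, $\nu\ge0$. However, for $\lambda\ge0$ we have $\nu(\lambda)=\inf_v\,[m(v)+\lambda/m(v)]$, and so
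\[
 \nu(0)=0,\qquad\nu(1/n^2)=2/n\quad(n\ge2).
\]
Thus $\nu$ is not Lipschitz continuous on any neighborhood of $0$. The only hypothesis of Theorem~\ref{thm:joint} that fails is $\beta_0<\infty$.

If the cost is replaced by $-1/m(v)$, then $\nu\equiv-\infty$, and only the first condition in \eqref{eq:nominal} fails.
\end{example}

\section{Conclusion}
We have derived the Lipschitz theorem of Gugat and Hante from one penalty inequality, obtained by mixing a control with a Slater point. The discrete control stays fixed in this step, so the number of discrete controls plays no role once the Slater margin and the cost bounds are uniform. Multipliers were used only to recover the original constant, and perturbations of the initial state required no further tool.

Linearity of the dynamics entered only through the convexity of the reduced cost. It would be interesting to identify classes of semilinear systems for which \eqref{eq:exact} still holds with a uniform constant, since the estimate \eqref{eq:chain} needs no convexity.

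\end{document}
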